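# The Limits of Parallel Resets in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mhammedi, Foster and Rakhlin (2024) showed that, given a simulator that can be reset, coverability and $Q^\star$-realizability suffice for sample-efficient reinforcement learning. Their algorithm is highly sequential. We ask how far it can be parallelized, and count *sweeps*: forward passes over the horizon, within which any number of simulators may be run and reset adaptively.

1. For every $\eta>0$ and horizon $H\ge(C_{\rm cov}/\varepsilon)^\eta$, polynomial-sample learning can require
$$(C_{\rm cov}/\varepsilon)^{-\eta}\cdot\min\{HC_{\rm cov}/\varepsilon,\ \log|\mathcal Q|\}$$
sweeps, when the parameters are polynomially related. The bound holds with two actions, with a global simulator, and even for estimating the optimal value.
2. A batched variant of their algorithm uses $O(\min\{HC_{\rm cov}/\varepsilon,\log|\mathcal Q|\})$ sweeps, so the bound is nearly tight.

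In particular, no polynomial in the horizon bounds the number of sweeps, even when $C_{\rm cov}\le3$. Under pushforward coverability, in contrast, one sweep estimates the optimal value and $H$ sweeps find a policy. This separates the two coverability conditions information-theoretically, although both give polynomial sample complexity.

## 1 Introduction

A simulator can be reset to an earlier state, and it can be copied. Mhammedi et al. (2024) identified a statistical benefit of resetting. Their algorithm SimGolf learns an $\varepsilon$-optimal policy from polynomially many samples whenever the MDP has a small coverability coefficient $C_{\rm cov}$ (Xie et al., 2023) and a given class $\mathcal Q$ contains $Q^\star$.

SimGolf gains little from copying. It crosses the horizon $\widetilde\Theta(H^2C_{\rm cov}\log|\mathcal Q|/\varepsilon^2)$ times, and each pass depends on all earlier ones. Its authors contrast this global scheme with the layer-by-layer schemes of prior work. Their second algorithm, RVFS, assumes the stronger condition of pushforward coverability, and it too keeps returning to earlier layers.

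Other models suggest that most of these passes are unnecessary. In linear MDPs satisfying a reachability condition, $O(H)$ batches of episodes suffice whatever the dimension and accuracy, and $\widetilde\Omega(H)$ batches are necessary in general (Huang et al., 2022). With a global simulator, one batch solves a tabular MDP. For learners that may run many policies at once, we know of no earlier lower bound under coverability that is superlinear in $H$. We therefore ask:

> *Can polynomially many parallel simulators make the number of passes depend on the horizon alone?*

There is a natural strategy for doing so. Move forward with a small core-set of states, and use resets to keep the states that some candidate value function finds promising. Its weakness is that coverability constrains only what *policies* can reach. A learner with resets can retry chance events, and so can drift to states that every policy reaches with exponentially small probability. At such states the MDP may be intractable.

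Our construction forces the learner either to drift there or to go back and learn an actual policy. Recursion then multiplies the cost of going back.

### 1.1 Contributions

**A lower bound for parallel learning.** We answer the question negatively (Theorem 3.1). The bound covers randomized algorithms that may query arbitrary states, and it allows stretched-exponentially many queries. It grows almost linearly in $1/\varepsilon$ even at constant coverability.

**Matching algorithms and a separation.** We match the bound with a local simulator (Theorem 4.1). We also determine the answer under pushforward coverability (Theorem 4.2 and Proposition 4.3). The table gives the number of sweeps needed with polynomially many samples. Its first row holds up to a factor $O((C_{\rm cov}/\varepsilon)^\eta)$, for polynomially related parameters in the range of Theorem 3.1.

| Structural condition | Estimating the optimal value | Learning a policy |
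|---|---|---|
| Coverability | $\min\{HC_{\rm cov}/\varepsilon,\log\lvert\mathcal Q\rvert\}$ | $\min\{HC_{\rm cov}/\varepsilon,\log\lvert\mathcal Q\rvert\}$ |
| Pushforward coverability | $1$ | $\widetilde\Theta(H)$ |

**Paper organization.** Section 2 defines the model, Section 3 presents the lower bound, and Section 4 gives the algorithms. Section 5 lists open problems. The appendix contains further related work and the proofs.

## 2 Setup: Reinforcement Learning with Parallel Simulators

An MDP has a countable state space $\mathcal X$, an action set $\mathcal A$ of size $A$, a horizon $H$, transitions $T_h(\cdot\mid x,a)$, and an initial distribution $T_0$. Rewards are nonnegative and sum to at most $1$ along any trajectory from any starting point. A policy $\pi$ has value $J(\pi)$ and occupancy measures $d_h^\pi(x,a)$. We write $J^\star,Q^\star,V^\star$ for the optimal values.

The learner is given a finite class $\mathcal Q$ of tuples $f=(f_1,\dots,f_H)$ with $f_h:\mathcal X\times\mathcal A\to[0,1]$. Throughout, we assume *realizability*: $Q^\star\in\mathcal Q$. The two structural coefficients are
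$$C_{\rm cov}=\max_h\inf_{\mu\in\Delta(\mathcal X\times\mathcal A)}\sup_\pi\Big\|\frac{d^\pi_h}{\mu}\Big\|_\infty,\qquad C_{\rm push}=\max_h\inf_{\mu\in\Delta(\mathcal X)}\sup_{x,a}\Big\|\frac{T_h(\cdot\mid x,a)}{\mu}\Big\|_\infty .$$
The first supremum is over all randomized Markov policies.

### 2.1 Simulators and Sweeps

A *query* at layer $0$ returns an initial state. A query $(h,x,a)$ at layer $h\ge1$ returns a reward and a next state. A *local simulator* requires that $x$ has already been observed at layer $h$. A *global simulator* accepts any $x$.

**Definition 2.1 (Sweep).** Let $h_1,h_2,\dots$ be the layers of an algorithm's queries, in order. A *sweep* is a maximal run of consecutive queries whose layers are nondecreasing.

Each query may depend on all earlier answers, including those in the same sweep. One sweep can simulate a batch of episodes, a batch of rollouts from saved states, or a nonadaptive batch of global queries. A lower bound on sweeps therefore also bounds deployments, batches and parallel time.

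### 2.2 Additional Notation

Let $[n]=\{1,\dots,n\}$. For $f\in\mathcal Q$, put $f_{H+1}=0$ and $V_{f,h}(x)=\max_af_h(x,a)$. Let $\pi_f$ be the greedy policy, and let $v_f=\mathbb E[V_{f,1}(x_1)]$. The Bellman backup is
$$\mathcal T_hf(x,a)=\mathbb E[r_h+V_{f,h+1}(x_{h+1})\mid x_h=x,a_h=a].$$

## 3 A Lower Bound on Sweeps under Coverability

### 3.1 Construction

Fix integers $D,b,R\ge1$ and $\ell\ge2$, and a probability $\theta\in(0,1]$. Set
$$m=3\ell,\qquad L=4b\ell,\qquad \Lambda=5(2m)^DL\ell .$$
The actions are $0$ and $1$, and the horizon is any $H\ge R\Lambda$.

**Overview.** A *corridor* is a row of $b$ locks, each with a secret key. At a uniformly random step, the agent is ejected from the corridor. It carries a *claim* that its last action agreed with the current key. It must then cross a smaller copy of the construction, at whose *door* the claim is checked.

A false claim forfeits the reward. A true claim leads to the next corridor, and $m$ true claims in a row lead to a *maze* with $2^\ell$ paths. Alternatively, an agent that knows the keys can open all $b$ locks of a corridor and go straight to the door. Both routes have the same optimal value, so $Q^\star$ does not record progress toward opening a lock.

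**Nodes and secrets.** Take $R$ complete rooted trees of height $D$, in a fixed order. Each internal node $u$ has children $u_{i,s}$ for $i\in[m]$ and $s\in[b]$. The children $u_{i,1},\dots,u_{i,b}$ form the $i$th corridor of $u$. The secrets are:

- a key $k_w\in\{0,1\}^L$ for each non-root node $w$;
- a password $p\in\{0,1\}^\ell$;
- a prize $\beta\in\{0,1\}$.

**Labels.** Suppose the path from a root to $u$ is $w_0,w_1,\dots,w_j=u$. A *stack for $u$* is a sequence of claims $\sigma=((t_1,a_1),\dots,(t_j,a_j))$ in $[L]\times\{0,1\}$. Claim $i$ is *true* if $a_i=k_{w_i}(t_i)$. The labels are:

- $\mathsf{lock}(w,\sigma,t)$, for a non-root $w$, a stack $\sigma$ for the parent of $w$, and $t\in[L]$;
- $\mathsf{door}(u,\sigma)$ and $\mathsf{maze}(u,\sigma,y)$, for any node $u$, a stack $\sigma$ for $u$, and a binary string $y$ of length less than $\ell$.

Let $\mathsf{enter}(u,\sigma)$ denote $\mathsf{lock}(u_{1,1},\sigma,1)$ if $u$ is internal, and $\mathsf{door}(u,\sigma)$ if $u$ is a leaf.

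A *latent state* is a label together with a hidden status, *live* or *decoy*. A live lock state also has a hidden *score* $z\in\{0,\dots,\ell-1\}$. There is one further state, an absorbing sink.

**Schedule.** Each node of height $j$ is assigned an interval of $H_j$ consecutive layers, where
$$H_0=\ell+1,\qquad H_j=m(L+H_{j-1})+\ell+1 .$$
The roots receive consecutive intervals, starting at layer $1$.

The interval of an internal node begins with $m$ parts. Part $i$ consists of $L$ layers for steps $t=1,\dots,L$ of corridor $i$, followed by one interval shared by the $b$ children in that corridor. Every node's interval ends with one layer for its door and $\ell$ layers for its maze, one for each length of $y$.

This assigns a layer $\lambda(v)$ to every label $v$. A step or query at label $v$ and layer $h$ is *active* if $h=\lambda(v)$. An inactive step leaves the latent state unchanged and pays nothing.

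**Dynamics.** The initial state is the live state $\mathsf{enter}(\text{first root},\varnothing)$ with probability $\theta$, and the sink otherwise. Transitions preserve the live or decoy status, and a lock is entered with score $0$. An active step with action $a$ works as follows.

1. At $\mathsf{lock}(w,\sigma,t)$ with $w=u_{i,s}$, the agent is *ejected* to $\mathsf{enter}(w,\sigma\cdot(t,a))$ with probability $q_t=1/(L-t+1)$. Here $\sigma\cdot(t,a)$ appends the claim. If the agent is not ejected:
   - A decoy moves to $\mathsf{lock}(w,\sigma,t+1)$.
   - A live state computes $z'=\max\{0,z+\xi\}$, where $\xi=1$ if $a=k_w(t)$ and $\xi=-2$ otherwise. If $z'<\ell$, it moves to $\mathsf{lock}(w,\sigma,t+1)$ with score $z'$. If $z'=\ell$, the lock *opens*. The agent then moves to $\mathsf{lock}(u_{i,s+1},\sigma,t+1)$ if $s<b$, and to $\mathsf{door}(u,\sigma)$ if $s=b$.
2. At $\mathsf{door}(u,\sigma)$, a live state *leaves* $u$. A decoy moves to $\mathsf{maze}(u,\sigma,\varnothing)$.
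3. At $\mathsf{maze}(u,\sigma,y)$, the agent moves to $\mathsf{maze}(u,\sigma,ya)$ if $|ya|<\ell$. Otherwise it leaves $u$ if $ya=p$, and moves to the sink if not.

Leaving a non-root node $u_{i,s}$ with stack $\sigma\cdot(t,a)$ checks the last claim. If it is false, the agent moves to the sink. If it is true, the agent moves to $\mathsf{lock}(u_{i+1,1},\sigma,1)$ when $i<m$, and to $\mathsf{maze}(u,\sigma,\varnothing)$ when $i=m$.

Leaving a root leads to $\mathsf{enter}(\text{next root},\varnothing)$. Leaving the last root pays $\beta$ and leads to the sink. There are no other rewards. Every active step leads to the sink or to a label scheduled strictly later.

**Observations.** Apart from the sink, an observed state is a label and a *tag* in $[U]$, where $U=64^\ell$. For each label, the tags are partitioned among its latent states. Each live state gets $W=8^\ell$ tags, and the decoy gets the rest. At every step, the new latent state emits one of its tags uniformly at random.

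The hard family contains one MDP for each choice of secrets and partitions.

### 3.2 Main Result

**Theorem 3.1 (Main lower bound).** For every $\eta\in(0,1)$ there are $c,\kappa_0>0$ such that the following holds. Let $C\ge3$ and $\varepsilon\in(0,1/3]$ satisfy $\kappa:=C/\varepsilon\ge\kappa_0$. Let $\kappa^\eta\le H\le\exp(\kappa^c)$ and $B\ge\kappa^\eta$.

There are a class $\mathcal Q$ with $\log_2|\mathcal Q|\le B$ and a family of two-action MDPs with horizon $H$, $C_{\rm cov}\le C$ and $Q^\star\in\mathcal Q$, with the following property. Suppose a randomized algorithm makes at most $\exp(\kappa^c)$ global simulator queries, in fewer than
$$\kappa^{-\eta}\min\{H\kappa,\ B\}$$
sweeps.

1. If it outputs a policy, then on some MDP in the family that policy is $\varepsilon$-optimal with probability at most $1/10$.
2. If it outputs a number, then on some MDP in the family that number is within $\varepsilon$ of $J^\star$ with probability at most $3/5$.

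**Proof sketch.** A policy that agrees with the keys too often opens the locks and leaves the corridor. Consequently, no policy is ejected with a true claim with probability above $3/4$. Every policy therefore reaches a given maze with probability at most $(3/4)^m\le2^{-\ell}$, and the mazes add almost nothing to $C_{\rm cov}$.

A learner with resets can try both claims at every ejection, but this only brings it to a maze that it cannot solve. It must instead open $b$ locks in succession. Each key stays hidden until the learner has crossed the smaller copy behind that lock, and using the key then takes a new sweep. The number of sweeps is thus multiplied by $b$ at each level, giving $Rb^D$ in total. Coverability is multiplied by $2mb$ at each level, which is only slightly more when $b\gg m$.

### 3.3 Implications for Layer-by-Layer Algorithms

For an integer $k\ge1$, apply Theorem 3.1 with $\eta=1/(k+1)$, $\kappa=H^{k+1}$ and $B=H\kappa$.

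**Corollary 3.2.** For every $k$ there is $c_k>0$ such that, for large $H$, learning with at most $H^k$ sweeps requires $\exp(H^{c_k})$ queries on some realizable family with $\log|\mathcal Q|=\mathrm{poly}(H)$. One may take either $C_{\rm cov}\le3$ and $\varepsilon=1/\mathrm{poly}(H)$, or $C_{\rm cov}\le\mathrm{poly}(H)$ and $\varepsilon=1/3$.

SimGolf solves these families with $\mathrm{poly}(H)$ queries. No scheme that spends a fixed polynomial in $H$ of batches on each layer can match it, whatever its computational power. The proof also covers *non-executable* policies, which call the simulator at test time, if their test-time queries and sweeps are added to the totals.

## 4 Matching Guarantees with Local Simulators

The algorithms in this section are sample-efficient. We make no claim about their running time.

### 4.1 Algorithm

Like SimGolf, Algorithm 1 uses resets to estimate Bellman residuals at individual states. It runs many randomly chosen candidates in each sweep. Given $C\ge C_{\rm cov}$, set
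$$\alpha=\frac\varepsilon9,\qquad\gamma=\frac{\alpha^2}{4HC},\qquad S=1+\Big\lfloor\min\Big\{\frac{2HC}{\alpha},\ \log_2|\mathcal Q|\Big\}\Big\rfloor .$$
Let $N=\widetilde\Theta(H\gamma^{-1}\log(|\mathcal Q|/\delta))$ and $K=\widetilde\Theta(H^2\alpha^{-2}\log(|\mathcal Q|/\delta))$.

**Algorithm 1 (Batched SimGolf).**

1. From $N$ initial states, compute an empirical estimate $\hat v_f$ of each $v_f$.
2. For each $v\in\{0,\alpha,2\alpha,\dots\}\cap[0,1]$, start a thread with $G=\{f:\hat v_f\ge v\}$. All threads share the same $S$ sweeps.
3. In each sweep, every thread with $G\ne\varnothing$ does the following.
   - Draw $g_1,\dots,g_N$ independently and uniformly from $G$. Run each $\pi_{g_i}$ for $N$ episodes.
   - At every visited $(h,x,a)$, draw $K$ extra samples and form the empirical backups $\widehat{\mathcal T}_hf(x,a)$.
   - Delete from $G$ each $f$ with $|f_h(x,a)-\widehat{\mathcal T}_hf(x,a)|>2\alpha/H$ at some visited triple.
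4. Among all policies run, return the one with the highest average return $\hat J$, together with $\hat J$.

### 4.2 Main Result

**Theorem 4.1 (Guarantee for Algorithm 1).** Algorithm 1 makes $\mathrm{poly}(H,C,\varepsilon^{-1},\log(|\mathcal Q|/\delta))$ local simulator queries in at most
$$1+\min\{18HC/\varepsilon,\ \log_2|\mathcal Q|\}$$
sweeps. With probability at least $1-\delta$, its policy is $\varepsilon$-optimal and $|\hat J-J^\star|\le\varepsilon$.

Thus Theorem 3.1 is tight up to a factor $O(\kappa^\eta)$ whenever $H$ and $B$ are polynomial in $\kappa$. In that range, a global simulator and stretched-exponentially many samples save at most this factor.

### 4.3 Pushforward Coverability

Pushforward coverability constrains transitions from all states, including those that only resets can reach. Drifting is then harmless.

**Theorem 4.2 (Guarantee under pushforward coverability).** Given $C\ge C_{\rm push}$, each of the following can be done with probability at least $1-\delta$, using $\mathrm{poly}(H,A,C,\varepsilon^{-1},\log(|\mathcal Q|/\delta))$ local simulator queries.

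1. Estimate $J^\star$ to within $\varepsilon$ in one sweep.
2. Find an $\varepsilon$-optimal policy, executable without the simulator, in $H$ sweeps.

The second guarantee is optimal up to a logarithmic factor.

**Proposition 4.3.** Let $\ell=\lceil\log_{3/2}(160(n+H+1))\rceil$, and suppose $b=\lfloor(H-1)/(4\ell)\rfloor\ge1$. There is a realizable two-action family with $C_{\rm push}\le H^2$ and $\log_2|\mathcal Q|\le H^2$ such that the following holds. Any algorithm making at most $n$ local queries in fewer than $b$ sweeps returns, on some member, a $1/8$-optimal policy with probability at most $1/10$.

## 5 Conclusion and Open Problems

Resets make coverable, $Q^\star$-realizable MDPs learnable, but the learning is inherently sequential. Two questions remain.

- Theorem 3.1 needs a horizon that is not too short. Some such condition is necessary, since importance sampling learns in one sweep when $A^H$ is polynomial. Taking $\ell=D^3$, $b=\ell^D$, $R=\theta=1$ and $H=\Lambda$ in Proposition C.1 shows that polynomial-sample algorithms can need $H^{\Omega(\log H/\log\log H)}$ sweeps. Do quasi-polynomially many sweeps in $H$ always suffice?
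- Weakly correlated Exogenous Block MDPs have small $C_{\rm push}$ (Mhammedi et al., 2024), while general ones need only have small $C_{\rm cov}$. Can the general ones be learned in $\mathrm{poly}(H)$ sweeps?

## A Additional Related Work

**Adaptivity.** The closest lower bounds are those of Huang et al. (2022) for $d$-dimensional linear MDPs. They prove $\widetilde\Omega(H)$ deployments in general, and $\Omega(dH)$ when each deployment is a single deterministic policy. Johnson et al. (2024), extending Zanette (2021), prove that $\Omega(\log\log d)$ batches are needed under linear realizability, in discounted MDPs with infinitely many actions. Chains of secrets revealed one round at a time are standard in parallel optimization (Nemirovski, 1994; Balkanski and Singer, 2018). Our chain reuses the same layers many times while preserving coverability and realizability.

**Rich-observation locks.** We hide the scores using random decoders, as in Sekhari et al. (2021). Neutralizing a global simulator by giving most observations to uninformative states is due to Krishnamurthy et al. (2025). Li (2026) uses decoy states against $\mu$-resets. These works bound the sample complexity of policy-based learning, whereas our instances have polynomial sample complexity. The score is the CUSUM statistic of Page (1954).

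**Coverage.** The drift we exploit is related to over-coverage (Foster et al., 2022) and to the exponential gap between ordinary and aggregated concentrability (Jia et al., 2024). Both concern offline data. The pushforward condition originates with Xie and Jiang (2021).

**Algorithmic ideas.** Theorem 4.1 combines the residual test of Mhammedi et al. (2024) with the cumulative reachability of Xie et al. (2023) and halving (Littlestone, 1988). The small surrogate MDP behind Theorem 4.2 is in the spirit of the emulators of Golowich et al. (2024) and Krishnamurthy et al. (2025), and of the moment matching of Li and Jiang (2026).

## B Helper Lemmas

**Lemma B.1 (cf. Xie et al., 2023).** We have
$$C_{\rm cov}=\max_h\sum_{x,a}\sup_\pi d_h^\pi(x,a),\qquad C_{\rm push}=\max_h\sum_y\sup_{x,a}T_h(y\mid x,a).$$

**Proof.** For $g\ge0$ and a distribution $\mu$, we have $\sum g\le\|g/\mu\|_\infty$, with equality for $\mu\propto g$. ∎

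**Lemma B.2 (Jiang et al., 2017; Kakade and Langford, 2002).** For every $f\in\mathcal Q$ and every policy $\pi$,
$$v_f-J(\pi_f)=\sum_h\mathbb E^{\pi_f}[(f_h-\mathcal T_hf)(x_h,a_h)],$$
$$J^\star-J(\pi)=\sum_h\mathbb E^\pi[V_h^\star(x_h)-Q_h^\star(x_h,a_h)].$$

Both identities follow by telescoping.

**Lemma B.3.** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{1,-2\}$. Let $z_0=0$ and $z_j=\max\{0,z_{j-1}+\xi_j\}$. Then $\mathbb P[z_j\ge\ell]\le(2/3)^\ell$ for every $j$.

**Proof.** By induction, $z_j$ is the largest partial sum of the reversed sequence $\xi_j,\dots,\xi_1$, counting the empty sum. Since $\mathbb E(3/2)^{\xi_i}=35/36<1$, raising $3/2$ to these partial sums gives a nonnegative supermartingale starting at $1$. Ville's maximal inequality gives the claim. ∎

# Part I: Proofs for the Lower Bound (Section 3)

## C Proof of Theorem 3.1

We prove a version with explicit parameters. Let $\mathbb P_\beta$ be the law under which the prize is $\beta$ and the keys, password and partitions are independent and uniform. The learner knows everything else about the construction.

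**Proposition C.1.** There is a class $\mathcal Q$ with $\log_2|\mathcal Q|\le Rb^D\Lambda$ such that every MDP of Section 3.1 satisfies
$$Q^\star\in\mathcal Q,\qquad J^\star=\theta\beta,\qquad C_{\rm cov}\le2+2\theta b^D\Lambda .$$
Consider an algorithm making at most $n$ global queries in fewer than $Rb^D$ sweeps, and put $\zeta=2(n+H+1)(2/3)^\ell$.

1. If it outputs a policy $\hat\pi$, then $\mathbb E[J(\hat\pi)]\le\theta\zeta$ under $\mathbb P_1$.
2. Its output laws under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $2\zeta$.

First, the schedule fits within the horizon. We have $H_0\le L$ and $H_j\le mH_{j-1}+2mL$, so $H_j+4L\le m(H_{j-1}+4L)$. Hence $H_D\le5m^DL\le\Lambda$, and $RH_D\le H$.

### C.1 Realizability

**Lemma C.2.** The function $Q^\star$ is determined by the keys, password and prize. It does not depend on the tag. Moreover, $J^\star=\theta\beta$.

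**Proof.** Let $\mathrm{ok}(\sigma)$ be the indicator that all claims in $\sigma$ are true, and let $\preceq$ denote the prefix relation. For a label $v$ with stack $\sigma$, put
$$V(v)=\begin{cases}\beta\,\mathrm{ok}(\sigma)&\text{for locks and doors},\\ \beta\,\mathrm{ok}(\sigma)\,\mathbf 1\{y\preceq p\}&\text{for }v=\mathsf{maze}(u,\sigma,y).\end{cases}$$
The sink has value $0$. Define $Q_h(v,a)=V(v)$ for $h<\lambda(v)$, and $Q_h(v,a)=0$ for $h>\lambda(v)$. For $h=\lambda(v)$, define
$$Q_h(v,a)=\begin{cases}V(v)\,(1-q_t\mathbf 1\{a\ne k_w(t)\})&v=\mathsf{lock}(w,\sigma,t),\\ V(v)&v=\mathsf{door}(u,\sigma),\\ V(v)\,\mathbf 1\{ya\preceq p\}&v=\mathsf{maze}(u,\sigma,y).\end{cases}$$
Then $\max_aQ_h(v,a)=V(v)$ whenever $h\le\lambda(v)$. The Bellman equation at inactive steps follows immediately.

An active step leads to the sink or to a later label. It therefore suffices to check that $Q_h(v,a)$ equals the reward plus the expected value of $V$ at the successor.

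- At a lock, ejection leads to value $V(v)\mathbf 1\{a=k_w(t)\}$. Every other successor has value $V(v)$, whatever the hidden status and score.
- Leaving a node with stack $\sigma$ is worth $\beta\,\mathrm{ok}(\sigma)$, counting any reward. So is the start of that node's maze. This settles both live and decoy doors.
- A maze step is worth $\beta\,\mathrm{ok}(\sigma)\mathbf 1\{ya\preceq p\}$, whether or not it is the last one.

Thus $Q=Q^\star$, and the initial value is $\theta\beta$. ∎

Let $\mathcal Q$ consist of these functions, over all choices of secrets. Then
$$\log_2|\mathcal Q|\le2R(mb)^DL+\ell+1\le Rb^D\Lambda.$$

### C.2 Coverability

Tags are drawn independently given the latent states. Hence every policy induces a randomized policy in the latent MDP with the same law of latent trajectories.

**Lemma C.3 (True claims are not too likely).** Starting from the live first state of a corridor, any policy is ejected from that corridor with a true new claim with probability at most $3/4$.

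**Proof.** The maximum is attained by a deterministic Markov policy in the latent MDP. Until ejection, its trajectory is deterministic. So there is a fixed action sequence $a_1,\dots,a_\tau$, where $\tau$ is the step at which the last lock would open, or $\tau=L$ if it would not open.

Ejection at step $t\le\tau$ has probability $q_t\prod_{s<t}(1-q_s)=1/L$. The probability in question is therefore $g/L$, where $g$ counts the actions that agree with the current key.

Within each lock, the sum of the increments $\xi$ is at most the last updated score, which is at most $\ell$. Summing over at most $b$ locks gives $g-2(\tau-g)\le b\ell$. Thus $g\le(2L+b\ell)/3=3L/4$. ∎

**Lemma C.4.** $C_{\rm cov}\le2+2\theta b^D\Lambda$.

**Proof.** For a latent state $s$ other than the sink, let $\rho(s)$ be the largest probability of ever visiting $s$ when $\theta=1$. Decoys have $\rho=0$.

An episode enters each corridor at most once. Given that it does, it is ejected at a specified step with probability at most $1/L$. So a state whose stack has length $j$ satisfies $\rho\le L^{-j}$.

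A live maze state of a leaf is unreachable. A live maze state of an internal node $u$ additionally requires ejection with a true claim from each of the $m$ corridors of $u$. By Lemma C.3 and the Markov property, it satisfies
$$\rho\le L^{-j}(3/4)^{3\ell}\le L^{-j}2^{-\ell}.$$

Now sum $\rho$ over the states of a node at depth $j$. It has $(2L)^j$ stacks, so its doors contribute at most $2^j$. There are fewer than $2^\ell$ strings $y$, so its maze states also contribute at most $2^j$. If $j\ge1$, it has $(2L)^{j-1}L\ell$ live lock states, which contribute at most $2^{j-1}L\ell$. The total is at most $2^jL\ell$. A whole tree therefore contributes at most
$$\sum_{j=0}^D(2mb)^jL\ell\le2(2mb)^DL\ell\le b^D\Lambda-1 .$$

At a layer in the interval of a given root, the agent is in that root's tree, at the entrance of the next tree, or at the sink. After the last interval it is at the sink. If $s$ has $W$ tags, each of its observations has occupancy at most $\theta\rho(s)/W$. Summing over observations and both actions, Lemma B.1 gives $C_{\rm cov}\le2(1+\theta b^D\Lambda)$. ∎

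### C.3 Reduction to a Restricted Simulator

It suffices to prove the two remaining claims for $\theta=1$. A learner can simulate smaller $\theta$ by replacing initial states with the sink, and all policy values scale by $\theta$. We take $\theta=1$ from now on.

Call a node $u$ *revealed* once an active query has been made at a live door of $u$. We define two simulators, both with uniformly random keys and password.

**The table simulator.** It keeps a table of observations and their latent states. A queried observation that is not in the table is entered as a decoy. To emit a latent state other than the sink, it picks a uniformly random unused tag for that label and records it.

For a live lock state, the table stores the pairs $(t,a)$ played since that lock was entered, in place of the score. The score is computed from this list and the key when needed.

**The restricted simulator.** This is the table simulator with two changes.

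- The last step of every maze leads to the sink and pays nothing.
- The lock of an unrevealed node never opens, and its score is not computed. The lock of a revealed node opens when the agent is not ejected and the updated score is at least $\ell$.

**Lemma C.5.** Fix $\beta$ and an algorithm making at most $n$ queries. Its interaction with an MDP drawn from $\mathbb P_\beta$ can be coupled to its interaction with the restricted simulator so that they differ with probability at most $2n(2/3)^\ell$.

**Proof.** We may assume $n\le(3/2)^\ell$, since otherwise the claim is trivial.

*From the MDP to the table simulator.* Represent each partition by a uniformly random bijection from tags to $U$ slots, where each slot belongs to a fixed latent state. Sample the bijections lazily. A queried new tag receives a uniformly random unused slot. An emission chooses a uniform slot of the latent state and, if that slot is unused, gives it a uniformly random unused tag.

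This agrees with the table simulator unless a queried new tag receives a live slot, or an emission chooses a used slot. At most $2n$ slots are ever used, and every latent state has at least $W$ slots. Per query, the probability of either event is at most
$$\frac{\ell W}{U-2n}+\frac{2n}W\le2\ell\,8^{-\ell}+2(3/16)^\ell\le(2/3)^\ell .$$

*From the table simulator to the restricted simulator.* Run both with the same randomness. They agree until the first *lucky* query. This is an active query that either completes the password, or is made at a live lock state of an unrevealed node and has updated score at least $\ell$.

Consider the run of the restricted simulator. Condition on the algorithm's randomness, the transcript and the table just before a query. These were generated without reading the password or the key of any unrevealed node. Those secrets are therefore still uniform.

The conditioning fixes the query and the list of actions stored with it. A maze query is lucky with probability at most $2^{-\ell}$. For a lock query, the listed actions and the new action concern distinct bits of the key. Their increments are thus independent and uniform on $\{1,-2\}$, and Lemma B.3 bounds the probability by $(2/3)^\ell$.

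A union bound over both comparisons and all $n$ queries completes the proof. ∎

### C.4 Counting Sweeps

**Lemma C.6.** With the restricted simulator, the last root is not revealed during the first $Rb^D$ sweeps.

**Proof.** The *block* of a node $u$ consists of its door and maze labels, together with all labels of its proper descendants. Let $\mathrm{ent}(u)$ be the sweep in which a live state of this block is first returned. Let $\mathrm{rev}(u)$ be the sweep in which $u$ is revealed. Either may be infinite.

Define $\Delta_0=0$ and $\Delta_j=b(\Delta_{j-1}+1)$, so that $\Delta_D\ge b^D$. We show by induction that every node $u$ of height $j$ satisfies
$$\mathrm{rev}(u)\ge\mathrm{ent}(u)+\Delta_j. \tag{1}$$

A live state can be queried only after it has been returned. This proves (1) for leaves.

Let $u$ be internal with $\mathrm{rev}(u)<\infty$. Its first live door state is produced by opening the lock of some $u_{i,b}$. For $s<b$, the first live lock state of $u_{i,s+1}$ is produced by opening the lock of $u_{i,s}$. So all $b$ locks of corridor $i$ have opened. Let $o_s$ be the sweep in which the lock of $u_{i,s}$ first opens.

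That opening query comes after the query that reveals $u_{i,s}$, and it is at a strictly earlier layer. It therefore belongs to a strictly later sweep. By the induction hypothesis,
$$o_s\ge\mathrm{rev}(u_{i,s})+1\ge\mathrm{ent}(u_{i,s})+\Delta_{j-1}+1 .$$

The block of a non-root node can be entered only from that node's lock. Hence $\mathrm{ent}(u_{i,s+1})\ge o_s$. We also have $\mathrm{ent}(u_{i,1})\ge\mathrm{ent}(u)$ and $\mathrm{rev}(u)\ge o_b$. Chaining these inequalities proves (1).

Finally, mazes cannot be completed in the restricted simulator. So the block of a later root is entered only once the preceding root is revealed. The first root has $\mathrm{ent}\ge1$, and the last root therefore has $\mathrm{rev}\ge1+R\Delta_D$. ∎

**Proof of Proposition C.1.** The structural claims were proved in Sections C.1 and C.2. By Lemma C.6, during the first $Rb^D$ sweeps the restricted simulator pays nothing and never reads $\beta$. Claim 2 follows by applying Lemma C.5 for both values of $\beta$.

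For claim 1, append one episode of $\hat\pi$ to the algorithm. This adds $H+1$ queries and at most one sweep. With the restricted simulator, the episode earns nothing. In the true MDP, its expected reward is $\mathbb E[J(\hat\pi)]$. Lemma C.5 bounds this by $\zeta$. ∎

### C.5 Choosing the Parameters

**Proof of Theorem 3.1.** Put $\gamma=\eta/8$, $c=\gamma^2/2$ and $\theta=3\varepsilon$. Let
$$b=\lceil\kappa^\gamma\rceil,\qquad\ell=\lceil\kappa^{\gamma^2}\rceil,\qquad P=\kappa^{-\eta}\min\{H\kappa,B\},\qquad P'=\min\{P,\kappa^{1-\eta/2}\}.$$
Note that $P'\ge1$. Let $D$ be the least positive integer with $b^D\ge P'$, and let $R=\lceil P/b^D\rceil$. Then $Rb^D\ge P$, $b^D\le bP'$ and $D\le\lceil1/\gamma\rceil$. It follows that
$$b\Lambda=20b^2\ell^2(6\ell)^D=O_\eta(\kappa^{3\gamma+3\gamma^2}).$$
Since $3\gamma+3\gamma^2<\eta/2$, we have $18b\Lambda\le\kappa^{\eta/2}$ for large $\kappa$. We check the three constraints.

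- *Coverability.* We have $2+2\theta b^D\Lambda\le2+6\varepsilon\kappa^{1-\eta/2}b\Lambda\le2+C/3\le C$.
- *Class size.* We have $Rb^D\le P+b^D\le2bP$, so $Rb^D\Lambda\le\kappa^{\eta/2}P\le B$.
- *Horizon.* If $R=1$, then $R\Lambda\le\kappa^\eta\le H$. Otherwise $P>b^D\ge P'$, so $P'=\kappa^{1-\eta/2}$. Then $R\le2P/b^D\le2H\kappa^{-\eta/2}$, and again $R\Lambda\le H$.

Since $n+H+1\le3\exp(\kappa^c)$ and $\ell\ge\kappa^{2c}$, we have $\zeta\le1/15$ for large $\kappa$.

Under $\mathbb P_1$, an $\varepsilon$-optimal policy has value at least $2\theta/3$. By Proposition C.1 and Markov's inequality, the algorithm outputs one with probability at most $3\zeta/2\le1/10$.

An $\varepsilon$-accurate estimate of $J^\star\in\{0,3\varepsilon\}$ determines $\beta$. For uniform $\beta$, it is therefore produced with probability at most $1/2+\zeta\le3/5$.

In both cases, some MDP in the family does no better than the average. ∎

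# Part II: Proofs for the Matching Guarantees (Section 4)

## D Proof of Theorem 4.1

The algorithm makes $O(\alpha^{-1}SN^2HK)$ queries. Running all episodes of an iteration layer by layer gives $S$ sweeps, the first of which includes the initial draws.

For $z=(h,x,a)$, write $d^f(z)=d_h^{\pi_f}(x,a)$, and view $d^f$ as a measure on triples. Let
$$E_f=\{(h,x,a):|f_h(x,a)-\mathcal T_hf(x,a)|>3\alpha/H\}.$$
Call $f$ *faithful* if $d^f(E_f)<\alpha$. Since $f_h-\mathcal T_hf\le1$, Lemma B.2 shows that a faithful $f$ satisfies $J(\pi_f)\ge v_f-4\alpha$.

In a given thread and sweep, let $\nu$ be the average of $d^f$ over the current set $G$. With probability at least $1-\delta$, the following hold in all threads and sweeps.

1. All $\hat v_f$ and all average returns are $\alpha$-accurate, and all empirical backups are $(\alpha/H)$-accurate.
2. For each $f\in\mathcal Q$ with $d^{g_1}(E_f)\ge\gamma$ or $\nu(E_f)\ge\gamma$, some visited triple lies in $E_f$.
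3. If at least a quarter of $G$ is faithful, then some $g_i$ is faithful.

Item 1 follows from Hoeffding's inequality, and item 3 fails with probability at most $(3/4)^N$. For item 2, an episode with at least $\gamma$ expected visits to $E_f$ hits it with probability at least $\gamma/H$. Apply this to the $N$ episodes of $g_1$, and to the first episodes of $g_1,\dots,g_N$. A union bound gives all three items.

On this event, $Q^\star$ is never deleted, and $f$ is deleted whenever $E_f$ is visited. Consider the thread with the largest $v\le\hat v_{Q^\star}$. It contains $Q^\star$, and all its members satisfy $v_f\ge J^\star-3\alpha$.

If this thread ever draws a faithful function, it runs a policy of value at least $J^\star-7\alpha$. Then $J^\star-8\alpha\le\hat J\le J^\star+\alpha$, and the returned policy has value at least $J^\star-9\alpha$, as required. Suppose instead that it never draws one. We bound $S$ in two ways.

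**Bound by coverability.** Let $g^{(t)}$ be the first function drawn in sweep $t$, and define
$$\Phi_t=\sum_z\max_{s\le t}d^{g^{(s)}}(z),\qquad\Phi_0=0.$$
Lemma B.1 gives $\Phi_S\le HC$. Since $g^{(t)}$ survived the earlier sweeps, $d^{g^{(s)}}(E_{g^{(t)}})<\gamma$ for all $s<t$. Therefore
$$\Phi_t-\Phi_{t-1}\ge d^{g^{(t)}}(E_{g^{(t)}})-\sum_{s<t}d^{g^{(s)}}(E_{g^{(t)}})\ge\alpha-(S-1)\gamma\ge\alpha/2 .$$
Hence $S\le2HC/\alpha$.

**Bound by halving.** In any sweep, put $\chi_f=\sum_zd^f(z)^2/\nu(z)$ for $f\in G$. The average of $\chi_f$ over $G$ is at most $\sum_z\max_fd^f(z)\le HC$. So at least three quarters of $G$ satisfy $\chi_f\le4HC$.

By item 3, at least three quarters of $G$ are unfaithful. For a function with both properties, Cauchy–Schwarz gives
$$\alpha^2\le d^f(E_f)^2\le\chi_f\,\nu(E_f)\le4HC\,\nu(E_f).$$
Thus $\nu(E_f)\ge\gamma$, and $f$ is deleted. Each sweep therefore deletes at least half of $G$. Since $Q^\star$ survives, $S\le\log_2|\mathcal Q|$.

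Together, the two bounds contradict the definition of $S$. ∎

## E Proofs under Pushforward Coverability

### E.1 Evaluation in One Sweep

**Lemma E.1.** Let $X_h$ be a set of at most $N$ states observed at layer $h$, and let $\xi\in(0,1)$. One can estimate $Q_h^\star$ on $X_h\times\mathcal A$ to within $\xi$, with probability at least $1-\delta$, in one sweep starting at layer $h$. This takes $\mathrm{poly}(N,H,A,C,\xi^{-1},\log(|\mathcal Q|/\delta))$ local queries.

**Proof.** Put $\alpha=\xi/(7H)$ and $M=\lceil C/\alpha\rceil$. For $j=h,\dots,H$, draw $K$ samples at each $z\in X_j\times\mathcal A$. Write $T_z$ for the true next-state law, $\widehat T_z$ for the empirical law, and $\hat r_z$ for the average reward. For a distribution $T$, write $TV$ for the mean of $V$.

If $j<H$, search for at most $M$ *anchors* in $X_j\times\mathcal A$ with the following property. With $X_{j+1}$ the set of their sampled next states, there are distributions $\widetilde T_z$ on $X_{j+1}$ satisfying
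$$|\widetilde T_zV_{f,j+1}-\widehat T_zV_{f,j+1}|\le5\alpha\qquad\text{for all }z\in X_j\times\mathcal A,\ f\in\mathcal Q. \tag{2}$$
This search uses no queries. After the sweep, compute backward
$$\widetilde Q_H(z)=\hat r_z,\qquad\widetilde Q_j(z)=\hat r_z+\widetilde T_z\big[\max_a\widetilde Q_{j+1}(\cdot,a)\big].$$

*Feasibility.* Condition on $X_j$. For the analysis, choose anchors $z_1,z_2,\dots$ greedily, adding any $z$ for which
$$\sum_y\big(T_z(y)-\max_iT_{z_i}(y)\big)_+>\alpha,$$
where an empty maximum is $0$. Each addition increases $\sum_y\max_iT_{z_i}(y)$ by more than $\alpha$. By Lemma B.1 this sum is at most $C$, so the process stops with at most $M$ anchors. These anchors do not depend on the new samples.

Let $\nu=\sum_iT_{z_i}$ and $w_z=\min\{1,T_z/\nu\}$ on the support of $\nu$. With $y_{i,1},\dots,y_{i,K}$ the samples from $z_i$, define
$$F_z(V)=\frac1K\sum_{i,k}w_z(y_{i,k})V(y_{i,k}).$$
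For $V$ with values in $[0,1]$, its mean is $\sum_y\min\{\nu(y),T_z(y)\}V(y)$, which is within $\alpha$ of $T_zV$. By Hoeffding's inequality, it deviates from that mean by more than $\alpha$ with probability at most $2\exp(-2K\alpha^2/M)$.

Since $|X_j|\le\max\{N,MK\}$, some $K=\widetilde O(M\alpha^{-2}\log(NHA|\mathcal Q|/\delta))$ suffices for the following to hold with probability at least $1-\delta$. For all $j$, all $z$, and all $V\in\{V_{f,j+1}:f\in\mathcal Q\}\cup\{1\}$,
$$|F_z(V)-T_zV|\le2\alpha,\qquad|\widehat T_zV-T_zV|\le\alpha,$$
and $\hat r_z$ is $\alpha$-accurate.

On this event, take $\widetilde T_z=F_z/F_z(1)$. The normalization changes each mean by at most $|1-F_z(1)|\le2\alpha$. Hence (2) is feasible.

*Accuracy.* By realizability, any solution of (2) satisfies $|\widetilde T_zV^\star_{j+1}-T_zV^\star_{j+1}|\le6\alpha$. Including the reward, each backward step adds at most $7\alpha$ to the maximum error. The total is at most $7H\alpha=\xi$. ∎

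### E.2 Proof of Theorem 4.2

For part 1, draw $O(\varepsilon^{-2}\log(2/\delta))$ initial states. Apply Lemma E.1 with accuracy $\varepsilon/2$ and failure probability $\delta/2$, and average the estimated optimal values. Hoeffding's inequality gives the claim.

For part 2, put $\xi=\varepsilon/(5H)$ and $N=\lceil\xi^{-1}\log(2H|\mathcal Q|/\delta)\rceil$. In sweep $h$, run the already chosen $\hat\pi_1,\dots,\hat\pi_{h-1}$ to obtain $N$ independent states at layer $h$. Continue the same sweep with Lemma E.1, using accuracy $\xi$ and failure probability $\delta/(2H)$.

Choose $f\in\mathcal Q$ such that $f_h$ is within $\xi$ of all these estimates; $Q^\star$ qualifies. Let $\hat\pi_h$ be greedy for $f_h$. No sampled state then lies in
$$Y_f=\{x:\max_a|f_h(x,a)-Q_h^\star(x,a)|>2\xi\}.$$
Except with probability $|\mathcal Q|e^{-N\xi}\le\delta/(2H)$, the sample meets every such set whose probability exceeds $\xi$. So the chosen $Y_f$ has probability at most $\xi$ at layer $h$ under $\hat\pi$.

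The greedy action loses at most $4\xi$ outside $Y_f$, and at most $1$ inside it. By Lemma B.2, $J^\star-J(\hat\pi)\le5H\xi=\varepsilon$. A union bound over the sweeps completes the proof. ∎

### E.3 Proof of Proposition 4.3

Use a single corridor from Section 3.1, with one root, $b$ leaf children and $\theta=1$. Remove the mazes, the decoys and their tags. Schedule all doors at layer $L+1\le H$, and let them lead to the sink. A child's door pays $1$ if its claim is true and $0$ otherwise. The root's door pays $1$.

The formulas of Lemma C.2 hold with $\beta=1$. Thus $J^\star=1$ and $\log_2|\mathcal Q|\le bL\le H^2$. There are at most $bL\ell+2bL+2\le H^2$ latent states. Since tags are emitted uniformly, Lemma B.1 gives $C_{\rm push}\le H^2$.

A local learner never queries a new tag, so the proof of Lemma C.5 still applies. The proof of Lemma C.6, with $D=R=1$, shows that the root is not revealed during the first $b$ sweeps of the restricted simulator.

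Let $Z$ be the probability that the output policy reaches the root's door. Appending one episode, as in Proposition C.1, gives
$$\mathbb E[Z]\le2(n+H+1)(2/3)^\ell\le1/80.$$
By Lemma C.3, the policy has value at most $3/4+Z$. It is therefore $1/8$-optimal only if $Z\ge1/8$. By Markov's inequality, this has probability at most $1/10$ on average over the family, and hence on some member. ∎
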